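# SQP FOR ELLIPTIC CONTROL PROBLEMS WITH UNSEPARATED CONSTRAINTS: SUPERLINEAR CONVERGENCE AND AN EXAMPLE OF ORDER ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unmodified SQP method is studied for distributed control of semilinear elliptic equations in two and three dimensions, with quadratic control cost and simultaneous control, Lavrentiev-type mixed, and pure state constraints. The active sets may overlap and the multipliers need not be unique. Local Q-superlinear convergence of states and controls is proved under coercivity of the linearized equation, a Slater-type qualification, and a second-order sufficient condition for one multiplier. In three dimensions no higher order holds in general: a problem with bounded measurable data, disjoint active sets and unique multipliers is constructed on which the order of convergence is exactly one. In two dimensions every rational order between 5/4 and 3/2 occurs.

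## 1. Introduction

We study sequential quadratic programming (SQP) for the problem

$$\text{Minimize } J(y,u)=\int_\Omega \ell(x,y)\,dx+\frac\gamma2\|u-u_d\|_{L^2(\Omega)}^2 \tag{P}$$

subject to the state equation

$$Ay+d(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega, \tag{1.1}$$

where $\Omega\subset\mathbb R^N$ and $N\in\{2,3\}$. The model constraints are

$$u\ge u_a,\qquad \varepsilon u+y\ge y_c\qquad\text{in }\Omega, \tag{1.2}$$

with $\varepsilon>0$. More generally, we admit finitely many constraints

$$\sigma_i(u+\beta_iy)\ge c_i\quad(\sigma_i=\pm1,\ \beta_i\ge0),\qquad\text{together with}\qquad y_a\le y\le y_b . \tag{1.3}$$

Any of these may be absent. In particular, (1.3) covers simultaneous box constraints on the control and the state.

Alt, Griesse, Metla and Rösch [1] proved Lipschitz stability for linear-quadratic problems with the constraints (1.2), with the convergence of SQP as one of their motives. They assume *separation*: for some positive number, the sets on which the two slacks are below that number are disjoint. Under separation, quadratic convergence of SQP was obtained in [8, 9]. Separation generally fails when one active constraint hands over to the other inside $\Omega$. Without it, even the adjoint state can be nonunique [1, Remark 2.6].

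We prove two results on what remains when separation is dropped.

* **Superlinear convergence survives** (Theorem 3.3). Under assumptions (H1)–(H5) below, the states and controls converge locally Q-superlinearly in $H^2\times L^2$, whichever multipliers the subproblems return. Neither uniqueness of multipliers nor strict complementarity is required, and pure state constraints are included.
* **In three dimensions, every order greater than one is lost** (Theorem 4.1). There is a problem with the constraints (1.2) on which the errors $\epsilon_k\to0$ of an SQP sequence satisfy $\log\epsilon_{k+1}/\log\epsilon_k\to1$. Its active sets are disjoint, its multipliers are unique and equal to one on the active sets, and its Hessian is coercive on all solutions of the linearized equation. Only the uniform gap required in [1] is missing. In two dimensions the construction yields every rational order in $(5/4,3/2)$.

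These results relate to earlier work as follows. For pure control constraints, Casas and Mateos [4] obtain quadratic convergence of an SQP method under a no-gap second-order condition and strict complementarity. Stability under pure state constraints is treated in [7], and second-order conditions for control and state constraints in [3]. We know of no published superlinear convergence theorem for (1.3) with overlapping active sets.

In finite dimensions, the standard theory of unmodified SQP assumes a unique multiplier [2, 12]. Otherwise the method may converge only linearly, even under the Mangasarian–Fromovitz and second-order conditions [14]. This has led to stabilized methods [11, 14, 15].

No stabilization is needed here, for a reason specific to elliptic equations. If $p,p'$ are two adjoint states and $z$ is the state component of a critical direction, then unique continuation forces $(p-p')z=0$ almost everywhere. This identity removes the term that obstructs the normalized-sequence arguments familiar from the theory with unique multipliers, cf. [2].

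Section 2 establishes the identity, and Section 3 contains the convergence analysis. The examples are constructed in Section 4, and their main estimate is proved in the Appendix.

## 2. Properties of the Optimal Control Problem

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. Put $Y=H^2(\Omega)\cap H_0^1(\Omega)$ and $X=Y\times L^2(\Omega)$. Let $K\subset X$ be the closed convex set of pairs $w=(y,u)$ satisfying (1.3). The first group of constraints reads $\Phi(y)\le u\le\Psi(y)$, where

$$\Phi(y)=\max_{\sigma_i=1}(c_i-\beta_iy),\qquad \Psi(y)=\min_{\sigma_i=-1}(-c_i-\beta_iy),$$

with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. We fix a feasible point $\bar w=(\bar y,\bar u)$.

**Assumptions.**

**(H1)** $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded domain, convex or of class $C^{1,1}$. Moreover, $Ay=-\operatorname{div}(A_0\nabla y)+a_0y$, with $A_0$ symmetric, Lipschitz and uniformly elliptic, and $a_0\in L^\infty(\Omega)$.

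**(H2)** The functions $\ell,d$ are measurable in $x$ and $C^2$ in $y$. On each set $\Omega\times[-R,R]$, they and their first two $y$-derivatives are bounded and uniformly Lipschitz in $y$. Further, $\gamma>0$, $u_d\in L^2(\Omega)$, $c_i\in L^\infty(\Omega)$, the $\beta_i$ are constants, and $y_a,y_b\in C(\overline\Omega)$ when present.

**(H3)** The operator $\bar A=A+d_y(\bar y)$ is coercive on $H_0^1(\Omega)$.

**(H4)** We have $\operatorname{ess\,inf}(\Psi(\bar y)-\Phi(\bar y))>0$. There is $w^\circ\in K$ with $\bar A(y^\circ-\bar y)=u^\circ-\bar u$ and $y_a<y^\circ<y_b$ on $\overline\Omega$.

For the constraints (1.2), assumption (H4) is automatic. By [10], $\bar A:Y\to L^2(\Omega)$ is an isomorphism. The embedding $Y\subset C(\overline\Omega)$ is compact.

For $p\in L^2(\Omega)$ and $h=(z,v)\in X$, the first two derivatives of the Lagrangian are

$$L_p(h)=J'(\bar w)h+(p,\bar Az-v),\qquad Q_p(h)=\int_\Omega\big(\ell_{yy}(\bar y)+p\,d_{yy}(\bar y)\big)z^2+\gamma\|v\|^2 .$$

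The set of adjoint states and the critical cone are

$$\Lambda=\{p\in L^2(\Omega): L_p\ge0\text{ on }K-\bar w\},$$
$$\mathcal C=\{(z,v)\in\overline{\operatorname{cone}}(K-\bar w):\ \bar Az=v,\ J'(\bar w)(z,v)=0\}.$$

**(H5)** There is $\bar p\in\Lambda$ with $Q_{\bar p}(h)>0$ for all $h\in\mathcal C\setminus\{0\}$.

These assumptions are in force in Sections 2 and 3.

Given $\hat y\in L^\infty(\Omega)$ and $\hat p\in L^2(\Omega)$, the subproblem $\mathrm{QP}(\hat y,\hat p)$ is to minimize

$$\hat J(w)=\int_\Omega\Big(\ell(\hat y)+\ell_y(\hat y)(y-\hat y)+\tfrac12\big(\ell_{yy}(\hat y)+\hat p\,d_{yy}(\hat y)\big)(y-\hat y)^2\Big)+\frac\gamma2\|u-u_d\|^2$$

over $w\in K$, subject to

$$\hat e(w):=Ay+d(\hat y)+d_y(\hat y)(y-\hat y)-u=0 .$$

A pair $(w,p)\in X\times L^2(\Omega)$ is *stationary* if $w$ is feasible and

$$\hat J'(w)(w'-w)+(p,\hat e(w'))\ge0\qquad\text{for all }w'\in K. \tag{2.1}$$

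In an *SQP sequence*, $(w_{k+1},p_{k+1})$ is stationary for $\mathrm{QP}(y_k,p_k)$.

**Lemma 2.1.** *Let $\hat y_n\to\bar y$ in $L^\infty(\Omega)$, and let $\hat p_n$ be bounded in $L^2(\Omega)$.*

*(i) For large $n$, every local solution of $\mathrm{QP}(\hat y_n,\hat p_n)$ belongs to a stationary pair. There are feasible points of these subproblems converging to $\bar w$.*

*(ii) If $(w_n,p_n)$ is stationary and $w_n\to\bar w$, then a subsequence of $p_n$ converges in $L^2(\Omega)$ to an element of $\Lambda$. In particular, $\Lambda$ is compact.*

*Proof.* By convexity, $w^\circ$ may be taken as close to $\bar w$ as we wish. Then $\Phi(y)\le\Psi(y)$ for $y$ uniformly close to $y^\circ$. The function

$$U(y)=\max\{\Phi(y),\min\{\Psi(y),u^\circ\}\}$$

is Lipschitz and nonincreasing in $y$, and $U(y^\circ)=u^\circ$. For large $n$, the equation $\hat e_n(y,U(y))=f$ is therefore strongly monotone. Its solution satisfies

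$$\|y-y^\circ\|_Y\le C\big(\|f\|+\|\hat y_n-\bar y\|_\infty\big).$$

Thus every $f$ in a fixed ball about $0$ in $L^2(\Omega)$ equals $\hat e_n(w')$ for some $w'$ in a fixed bounded subset of $K$. This is Robinson's constraint qualification, which gives the multipliers. Taking $f=0$ and letting $w^\circ$ approach $\bar w$ completes (i).

Inserting these points $w'$ into (2.1) shows that $p_n$ is bounded. Next insert $w'=(y^\circ+\varphi,U(y^\circ+\varphi))$, where $\varphi\in Y$ and $\|\varphi\|_\infty$ is at most a small fixed number. Both $w'$ and $\hat J_n'(w_n)$ are bounded in $L^2\times L^2$, and $\hat e_n(w')-\bar A\varphi$ is bounded in $L^2$. By homogeneity,

$$|(p_n,\bar A\varphi)|\le C\|\varphi\|_\infty\qquad(\varphi\in Y).$$

Let $p_n\rightharpoonup p$ along a subsequence. The functions $\varphi_n=\bar A^{-1}(p_n-p)$ tend to zero uniformly, so $(p_n,p_n-p)\to0$ and $p_n\to p$. Passing to the limit in (2.1) gives $p\in\Lambda$. Compactness of $\Lambda$ is the case $\hat y_n=\bar y$, $w_n=\bar w$. ☐

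The next lemma gives regular multipliers for the mixed constraints; compare [13].

**Lemma 2.2.** *For $p\in\Lambda$ there are nonnegative $\mu_i\in L^2(\Omega)$ and finite nonnegative measures $\nu_a,\nu_b$, each concentrated on the active set of its constraint, such that*

$$\gamma(\bar u-u_d)-p=\sum_i\sigma_i\mu_i, \tag{2.2}$$

$$(p,\bar A\varphi)+(\ell_y(\bar y),\varphi)=\sum_i\sigma_i\beta_i(\mu_i,\varphi)+\int\varphi\,d(\nu_a-\nu_b)\qquad(\varphi\in Y). \tag{2.3}$$

*Proof.* Let $m$ be the left side of (2.2), and let $\xi(\varphi)$ be the left side of (2.3). Then $\bar w$ minimizes $\xi(y)+(m,u)$ on $K$. Varying $u$ alone shows that $\bar u=\Phi(\bar y)$ where $m>0$, and $\bar u=\Psi(\bar y)$ where $m<0$. By (H4), $\bar y$ is therefore a local minimizer of

$$\xi(y)+\int_\Omega\big(m^+\Phi(y)-m^-\Psi(y)\big)$$

subject to $y_a\le y\le y_b$. Here $m^\pm=\max\{\pm m,0\}$, and terms belonging to absent bounds are zero.

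The integral is convex and continuous on $L^2(\Omega)$. Its subgradients at $\bar y$ are computed pointwise and have the form $-\sum\sigma_i\beta_i\mu_i$, where the $\mu_i\ge0$ distribute $|m|$ among the active constraints with $\sigma_i=\operatorname{sign}m$. The sum rule and the Slater point $y^\circ$ give the assertion. ☐

We use the following form of unique continuation. *If $\beta\in L^\infty$ and $q\in H^1_{\rm loc}(D)$ solves $\bar Aq+\beta q=0$ in a connected open set $D\subset\Omega$, then $q\equiv0$ or $q\ne0$ almost everywhere.* Indeed, at a density point of the zero set, the Sobolev and Caccioppoli inequalities give $\int_{B_r}q^2\le o(1)\int_{B_{2r}}q^2$, as in [5]. So $q$ vanishes there to infinite order. For Lipschitz $A_0$ and bounded potentials, this implies $q\equiv0$ [6].

**Proposition 2.3.** *If $p,p'\in\Lambda$ and $(z,v)\in\mathcal C$, then $(p-p')z=0$ almost everywhere. In particular, $Q_p=Q_{p'}$ on $\mathcal C$.*

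*Proof.* By Lemma 2.2,

$$0=L_p(z,v)=\sum_i\int\mu_i\sigma_i(v+\beta_iz)+\int z\,d\nu_a+\int(-z)\,d\nu_b .$$

All integrands are nonnegative because $(z,v)$ is tangent to $K$. Hence $\mu_i(v+\beta_iz)=0$, and $\nu_a,\nu_b$ vanish on the open set $\{z\ne0\}$. The same holds for the multipliers belonging to $p'$.

Let $D$ be a component of $\{z\ne0\}$, and put $q=p-p'$. At almost every $x\in D$, all indices with $\mu_i(x)\ne\mu_i'(x)$ have the same slope $\beta_i=-v(x)/z(x)$. Call it $\beta(x)$, and put $\beta(x)=0$ if there is no such index. Then $\beta$ is bounded and nonnegative. Subtracting the two versions of (2.2) and (2.3) gives

$$v=-\beta z\quad\text{a.e. on }D\cap\{q\ne0\}, \tag{2.4}$$

and $(q,\bar A\varphi+\beta\varphi)=0$ for all $\varphi\in Y$ with compact support in $D$.

For $\zeta\in C_c^\infty(D)$, the commutator of $\bar A$ and $\zeta$ is a first-order operator with bounded coefficients. Therefore $|(\zeta q,\bar A\varphi)|\le C\|\varphi\|_{H^1}$ for $\varphi\in Y$, which implies $\zeta q\in H^1_0(\Omega)$. Thus $q$ is a weak solution of $\bar Aq+\beta q=0$ in $D$.

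Suppose $q\not\equiv0$ in $D$. Then $q\ne0$ almost everywhere in $D$, and (2.4) gives $\bar Az+\beta z=0$ there. Since $D$ is a nodal domain of $z\in H_0^1(\Omega)\cap C(\overline\Omega)$, we have $z\chi_D\in H^1_0(\Omega)$. Testing with this function and using (H3) gives $z=0$ in $D$, a contradiction. ☐

## 3. Convergence Analysis

**Lemma 3.1.** *Let $p,\hat p\in\Lambda$. Suppose that $h_n=(z_n,v_n)\in\operatorname{cone}(K-\bar w)$ satisfies*

$$\|h_n\|_X=1,\qquad h_n\rightharpoonup h,\qquad \|\bar Az_n-v_n\|\to0,\qquad L_p(h_n)\to0 .$$

*Then $h\in\mathcal C$ and $\limsup Q_{\hat p}(h_n)>0$.*

*Proof.* The closed convex cone generated by $K-\bar w$ is weakly closed, so $h\in\mathcal C$. Suppose the upper limit is nonpositive. Since $z_n$ converges uniformly, Proposition 2.3 gives $Q_{\bar p}(h)=Q_{\hat p}(h)\le0$. Thus $h=0$ by (H5). It follows that $\limsup\gamma\|v_n\|^2\le0$, and then $z_n\to0$ in $Y$. This contradicts $\|h_n\|_X=1$. ☐

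Distances to $\Lambda$ are taken in $L^2(\Omega)$.

**Proposition 3.2.** *For each $\epsilon>0$ there is $\delta(\epsilon)>0$ with the following property. If $(w,p)$ is stationary for $\mathrm{QP}(\hat y,\hat p)$ and*

$$\max\{\|\hat y-\bar y\|_\infty,\ \operatorname{dist}(\hat p,\Lambda),\ \|u-\bar u\|\}\le\delta(\epsilon),$$

*then $\|w-\bar w\|_X\le\epsilon\|\hat y-\bar y\|_\infty$.*

*Proof.* Otherwise there are sequences for which the maximum tends to zero while

$$t_n:=\|w_n-\bar w\|_X>\epsilon\|\hat y_n-\bar y\|_\infty .$$

The linearized state equation gives $t_n\to0$. By Lemma 2.1, we may assume that $\hat p_n\to\hat p\in\Lambda$ and $p_n\to p\in\Lambda$ in $L^2(\Omega)$. These limits may differ. We may also assume that

$$h_n=(z_n,v_n):=(w_n-\bar w)/t_n\rightharpoonup(z,v).$$

The functions $\hat z_n=(\hat y_n-\bar y)/t_n$ are uniformly bounded, and $\hat e_n(w_n)=0$ gives $\|\bar Az_n-v_n\|=O(t_n)$.

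Take $w'=\bar w$ in (2.1), divide by $t_n$, and expand about $\bar y$. This yields

$$L_p(h_n)+(p_n-p,\bar Az_n-v_n)+t_n\Big(Q_{\hat p_n}(h_n)+\int_\Omega(p_n-\hat p_n)d_{yy}(\bar y)\hat z_nz_n\Big)\le O(t_n^2).$$

The second term is $o(t_n)$, and $z_n\to z$ uniformly. Hence

$$\frac{L_p(h_n)}{t_n}+Q_{\hat p}(h_n)+\int_\Omega(p-\hat p)\,z\,d_{yy}(\bar y)\hat z_n\le o(1). \tag{3.1}$$

The first term is nonnegative and the other two are bounded, so $L_p(h_n)\to0$. Lemma 3.1 gives $(z,v)\in\mathcal C$. By Proposition 2.3 the integral in (3.1) vanishes. Thus $\limsup Q_{\hat p}(h_n)\le0$, contrary to Lemma 3.1. ☐

The subproblems need not be convex, so distant stationary points have to be excluded, as usual.

**Theorem 3.3.** *Assume (H1)–(H5). There are $\rho,\delta>0$ such that the following holds whenever $\|y_0-\bar y\|_\infty\le\delta$ and $\operatorname{dist}(p_0,\Lambda)\le\delta$. In each step of the SQP method, choose any stationary pair with $\|u_{k+1}-\bar u\|\le\rho$. Such a pair always exists, and $w_{k+1}$ can be taken to be a local minimizer of the subproblem. Every resulting sequence satisfies $w_k\to\bar w$, $\operatorname{dist}(p_k,\Lambda)\to0$, and*

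$$\|y_{k+1}-\bar y\|_{H^2(\Omega)}+\|u_{k+1}-\bar u\|_{L^2(\Omega)}=o\big(\|y_k-\bar y\|_{L^\infty(\Omega)}\big).$$

*In particular, $w_k$ converges Q-superlinearly in $X$.*

*Proof.* We first claim that for some $r>0$ and all $p\in\Lambda$, the point $\bar w$ is the only minimizer of $\mathrm{QP}(\bar y,p)$ subject to $\|u-\bar u\|\le r$. Otherwise there are $p_n\to p$ in $\Lambda$ and feasible points $\bar w+t_nh_n$, with $t_n\downarrow0$ and $\|h_n\|_X=1$, such that

$$L_p(h_n)+\tfrac12t_nQ_{p_n}(h_n)\le0 .$$

Since $L_p(h_n)\ge0$, a weakly convergent subsequence contradicts Lemma 3.1.

Now let $\hat y_n\to\bar y$ uniformly and $\hat p_n\to\hat p\in\Lambda$. By Lemma 2.1(i) and weak compactness, for large $n$ the problem $\mathrm{QP}(\hat y_n,\hat p_n)$ has a minimizer $w_n$ subject to $\|u-\bar u\|\le r$, and $\limsup\hat J_n(w_n)\le J(\bar w)$. By the claim, every weak limit point of $w_n$ is $\bar w$. The states converge uniformly, so the same inequality gives $\limsup\|u_n-u_d\|\le\|\bar u-u_d\|$. Hence $w_n\to\bar w$ strongly, and the ball constraint is eventually inactive.

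Since $\Lambda$ is compact, this proves that the subproblem has a local minimizer in any prescribed neighborhood of $\bar w$ once $\|\hat y-\bar y\|_\infty$ and $\operatorname{dist}(\hat p,\Lambda)$ are small enough. It has a multiplier by Lemma 2.1(i).

Let $C_\infty$ be the norm of the embedding $Y\subset L^\infty(\Omega)$, and put $\rho=\delta(1/(2C_\infty))$. Choose $\delta_1\le\rho$ so that such a minimizer exists with $\|u-\bar u\|\le\rho$ whenever both quantities are at most $\delta_1$. By Proposition 3.2, every stationary pair in this ball then satisfies

$$\|y-\bar y\|_\infty\le C_\infty\|w-\bar w\|_X\le\tfrac12\|\hat y-\bar y\|_\infty .$$

By Lemma 2.1(ii), there is $\delta\le\delta_1$ such that it also satisfies $\operatorname{dist}(p,\Lambda)\le\delta_1$ if $\|\hat y-\bar y\|_\infty\le\delta$. The iteration can thus be continued indefinitely, and $w_k\to\bar w$. Lemma 2.1(ii) gives $\operatorname{dist}(p_k,\Lambda)\to0$. Proposition 3.2 then applies with every $\epsilon$ for large $k$. ☐

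## 4. The Order of Convergence without Separation

**Theorem 4.1.** *Let $\Omega$ be the unit ball of $\mathbb R^N$, $A=-\Delta$, and $\varepsilon=\gamma=1$. Let $\alpha=1$ if $N=3$, and let $\alpha\in(5/4,3/2)$ be rational if $N=2$. There is a problem (P) with the constraints (1.2), with $L^\infty$ data and with $\ell,d$ quadratic in $y$, such that:*

*(i) Assumptions (H1)–(H5) hold at $\bar w=0$, and $Q_{\bar p}(z,v)\ge\frac12\|v\|^2$ whenever $\bar Az=v$.*

*(ii) The two active sets are disjoint. The adjoint state $\bar p=0$ and the multipliers are unique, and each multiplier equals one on its active set.*

*(iii) There is an SQP sequence with strongly convex subproblems such that $w_k\to0$ in $X$, $p_k\to0$ in $L^2(\Omega)$, $w_k\neq0$, and*

$$\lim_{k\to\infty}\frac{\log\|w_{k+1}\|_X}{\log\|w_k\|_X}=\alpha .$$

The tails of this sequence start arbitrarily close to the solution. For $N=3$, neither $\|w_{k+1}\|_X\le C\|w_k\|_X^a$ nor $\|w_k\|_X\le C\exp(-ca^k)$ holds for any $a>1$ and $c,C>0$.

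The construction uses a sequence of thin tubes on which both constraints are nearly active. In step $k$, the linearization error switches the active constraint on part of the $k$th tube. This creates a multipole in the adjoint state, and hence an error in the control. The next tube does not suppress that error, because harmonic functions can vanish on its axis. They can do so to every order in $\mathbb R^3$, but only to first order in $\mathbb R^2$.

### 4.1. Parameters

Divide the indices $j\ge1$ into consecutive blocks, called *stages*. For $N=2$ there is one infinite stage, and $\alpha_j=\alpha$. For $N=3$ the stages are finite, and $\alpha_j=(2i+11)/(2i+7)$ on the $i$th stage. In both cases no product of the $\alpha_j$ equals $2$, and

$$1<\alpha_{j+1}\le\alpha_j<\tfrac32,\qquad \alpha_j(\alpha_{j+1}-1)>\alpha_j-1 .$$

Define the integer $m_j\ge1$ by

$$m_j-1<(N-1)\Big(\frac1{2\alpha_j-2}-1\Big)<m_j . \tag{4.1}$$

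Then $m_1=1$, and $m_j=1$ for all $j$ if $N=2$.

For $\eta_0\in(0,1)$ put $\eta_j=\eta_{j-1}^{\alpha_j}$. The ratios $\eta_j/\eta_{j-1}$ decrease strictly. Hence the *window*

$$W_k=\{j\ge1:\ \eta_{j-1}^2<\eta_k,\ \ \eta_j/\eta_{j-1}>\eta_k^3\}$$

is an interval of integers. It contains $k+1$, and also $k$ if $k\ge1$. We impose lower bounds on the stage lengths so that $W_{k-1}$, $W_k$ and the indices adjacent to them meet only the stage of $k$ and its neighbors. The length of $W_k$ is then bounded in terms of that stage.

The number $\eta_0$ and the actual stage lengths are chosen last. Constants $c,C>0$ may depend on the stage of the current index $k$, but not on $\eta_0$ or the stage lengths. With $M_k=|\log\eta_k|$, we write

$$a\lesssim b\ \text{ if }\ |a|\le CM_k^Cb,\qquad a\prec b\ \text{ if }\ |a|\le C\eta_k^cb .$$

For each stage choose a large integer $n_j$ and an irrational $b_j$, both constant on the stage, with

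$$2m_j+3<b_j+n_j-2b_j/\alpha_j<2m_j+4 .$$

Put

$$\omega_j=\frac{b_j-n_j-1}{N-1},\qquad \rho_j=\eta_j^{1/b_j},\qquad t_j=\eta_j\rho_j^{n_j},\qquad V_j=\eta_j\rho_j^{-n_j},$$
$$r_k=\rho_{k+1}^{m_{k+1}},\qquad \hat V_k=V_{\min W_k}.$$

Thus $t_jV_j=\eta_j^2$, $V_j=\rho_j^{1+(N-1)\omega_j}$, and

$$\rho_j^{2m_j+4}\eta_{j-1}^2<t_j<\rho_j^{2m_j+3}\eta_{j-1}^2 . \tag{4.2}$$

If the $n_j$ are large enough, then $n_j>m_j$, $\omega_j>1$, and

$$\eta_{k-1}^2\prec t_j\ \ (j<k),\qquad \eta_k\prec t_j\ \ (j<\min W_k),\qquad \eta_{k-1}\eta_k\prec t_k, \tag{4.3}$$

$$V_{k+1}\eta_{k-1}^2\prec\eta_k^2,\qquad V_j\prec\eta_k^4\ \ (j>\max W_k), \tag{4.4}$$

$$\hat V_{k-1}\eta_{k-1}+\eta_{k-1}^2+\eta_k^{3/2}\prec\eta_kr_k . \tag{4.5}$$

To see this, note that all terms are powers of $\eta_k$. As $n_j\to\infty$, the exponents of $t_j$, $V_j$ and $\rho_j^{m_j}$ tend to those of $\eta_{j-1}^2$, $(\eta_j/\eta_{j-1})^2$ and $1$. After these replacements all inequalities between exponents are strict. For the second relation in (4.3), this uses that no product of the $\alpha_j$ equals $2$. For (4.5), the index $j=\min W_{k-1}$ satisfies

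$$(\eta_j/\eta_{j-1})^2=\eta_{j-1}^{2(\alpha_j-1)}<\eta_{k-1}^{\alpha_k-1}=\eta_k/\eta_{k-1}.$$

The relations for the nearest admissible $j$ make $t_j$ and $V_j$ decreasing, and so imply the others. Each stage therefore imposes only finitely many conditions, which involve only it and its neighbors.

For $j\in W_k$ define $n_{jk}$ by

$$\max\{t_j,\eta_k^2/V_j\}=\eta_k\rho_j^{n_{jk}},\qquad\text{that is,}\qquad n_{jk}=n_j-b_j\Big|1-\frac{\log\eta_k}{\log\eta_j}\Big| .$$

Give a multi-index $\lambda$ the weight $[\lambda]_j=\lambda_1+\omega_j(|\lambda|-\lambda_1)$. Since $b_j$ is irrational and the quotient of logarithms is rational,

$$[\lambda]_j=n_{jk}\quad\text{only if}\quad j=k\text{ and }\lambda=n_k\mathbf e_1 . \tag{4.6}$$

As $n_j\to\infty$, the quotient $n_{j,j-1}/\omega_j$ tends to the middle term of (4.1). We may thus also require

$$(m_j-1)\omega_j+m_j+1<n_{j,j-1}<m_j\omega_j . \tag{4.7}$$

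Finally put $\Gamma_k=\eta_k^{-\theta}$. Here $\theta>0$ depends on the stage and is so small that (4.3)–(4.5) persist when their left sides are multiplied by $\Gamma_k$, and

$$\Gamma_k\rho_j\prec1,\qquad \Gamma_k\rho_j^{|[\lambda]_j-n_{jk}|}\prec1\qquad(j\in W_k,\ [\lambda]_j\ne n_{jk}). \tag{4.8}$$

### 4.2. Geometry and data

Let $S=(-\Delta)^{-1}$, with Green function $\mathcal G$. Take a sequence of distinct points of $B(0,\frac14)\setminus\{0\}$ tending to $0$, called *sites*. Give each stage its own finite set of sites, and assign these cyclically to its indices. Denote the site of $j$ by $x^j$. We use so many sites that distinct indices of a window have distinct sites, and

$$\rho_j\le\rho_k^{2m_k+5}\qquad\text{if }j>k\text{ and }x^j=x^k. \tag{4.9}$$

The $j$th tube is

$$E_j=\{x^j+(\rho_j\xi_1,\rho_j^{\omega_j}\xi'):\ 1<\xi_1<n_j+2,\ |\xi'|<1\}.$$

Its volume is $V_j$ times a constant depending on the stage. On its $l$th piece $\{l+1<\xi_1<l+2\}$, $0\le l\le n_j$, put $\sigma=(-1)^l$. Let $E=\bigcup E_j$ and $E^\pm=\{\sigma=\pm1\}$, and let $\chi$ be the characteristic function of $E^-$.

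Let $G_j=B(x^j-\rho_j\mathbf e_1,\delta_j\rho_j)$. We choose $\delta_j\in(0,\frac12]$, constant on each stage, so that for small $\eta_j$

$$(-1)^{n_j}\partial_{x_1}^{n_j}\mathcal G(x,\xi)\ge c\rho_j^{2-N-n_j}\qquad(x\in E_j,\ \xi\in G_j). \tag{4.10}$$

This is possible because the corresponding derivative of the fundamental solution is homogeneous and has this sign along the positive $x_1$-axis.

The constraints will be inactive on a nonempty open set $I\subset\{\frac12<|x|<1\}$. Functions on $I$ are extended by zero. Put $\psi_{j,\lambda}=\partial_x^\lambda\mathcal G(x^j,\cdot)$, so that $(\psi_{j,\lambda},\phi)_I=\partial^\lambda S\phi(x^j)$ for $\phi\in L^2(I)$. Let $\Pi_k$ be the orthogonal projection of $L^2(I)$ onto the orthogonal complement of

$$\mathcal M_k=\operatorname{span}\{\psi_{j,\lambda}:\ j\in W_k,\ [\lambda]_j<n_{jk}\}.$$

**Lemma 4.2.** *(i) For any such $I$, arbitrary harmonic Taylor polynomials of $S\phi$ can be prescribed at finitely many sites by a choice of $\phi\in L^2(I)$.*

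*(ii) The set $I$ can be chosen, independently of $\eta_0$ and the stage lengths, so that*

$$(\Pi_k\psi_{k,n_k\mathbf e_1},\ \psi_{k+1,m_{k+1}\mathbf e_2})_I\ne0\qquad\text{for all }k\ge1. \tag{4.11}$$

*Proof.* We use the duality argument of Runge approximation. If a finite sum $\sum c_{j\lambda}\psi_{j,\lambda}$ vanishes on $I$, then by analyticity it vanishes away from its poles. Writing $h=S(-\Delta h)$, we get $\sum c_{j\lambda}\partial^\lambda h(x^j)=0$ for every $h\in C_c^\infty(\Omega)$ that is harmonic near the poles. This proves (i).

Neither of the two functions $\psi$ in (4.11) belongs to $\mathcal M_k$. For the first, prescribe the polynomial $\operatorname{Re}(\xi_1+\mathrm i\xi_2)^{n_k}$ at $x^k$ and zero at the other sites of the window. For the second, use at $x^{k+1}$ the polynomial $\xi_2$ if $N=2$, and $\operatorname{Re}(\xi_2+\mathrm i\xi_3)^{m_{k+1}}$ if $N=3$, together with (4.7). Here $\xi$ is the position relative to the site.

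Their projections therefore extend to nonzero analytic functions $\psi,\psi'$ off the poles. Add to $I$ a small disjoint ball $B$ centered where $\psi\psi'\ne0$. The projections change by elements of $\mathcal M_k$ of size $O(|B|)$, which are orthogonal to $\psi,\psi'$ on the old set $I$. So the number in (4.11) changes by $\int_B\psi\psi'+O(|B|^2)$ and can be made nonzero. Once nonzero, it stays so under additions of sufficiently small measure.

Whatever the stage lengths, each stage gives rise to finitely many possible conditions (4.11). Enumerate all of them, start from a small ball, and treat them successively with balls of rapidly decreasing measure. ☐

Fix this set $I$ and put $F=\Omega\setminus I$. Define

$$\kappa=\sum_j\kappa_j\chi_{G_j},\qquad \kappa_j=\frac{\Gamma_jt_j}{\eta_{j-1}^2\rho_j^{2m_j+2}},$$

$$d(x,y)=-\chi y-\kappa y^2,\qquad \ell(x,y)=\chi\,(y-\tfrac12y^2),\qquad u_d=-\chi_F .$$

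By (4.2) and (4.8), $0<\kappa_j\le1$. The bounds are:

| | $I$ | $F\setminus E$ | $E_j\cap E^+$ | $E_j\cap E^-$ |
|---|---|---|---|---|
| $u_a$ | $-1$ | $0$ | $0$ | $-t_j$ |
| $y_c$ | $-2$ | $-2$ | $-t_j$ | $0$ |

### 4.3. The slow sequence

We propagate the following properties:

$$\begin{gathered}\|y_k\|_\infty\le M_k\eta_k,\qquad \|p_k\|\le M_k\hat V_k,\qquad \|p_k\|_\infty\le\tfrac18,\\ \frac{\eta_kr_k}{M_k}\le\Big(\frac1{|G_{k+1}|}\int_{G_{k+1}}y_k^2\Big)^{1/2}\le\sup_{G_{k+1}}|y_k|\le M_k\eta_kr_k .\end{gathered}\tag{$\mathrm I_k$}$$

**Proposition 4.3.** *Each stage has a positive threshold, independent of $\eta_0$ and the stage lengths, with the following property. Suppose that $\eta_0$ is small and every $\eta_j$ lies below the threshold of its stage. If $(\mathrm I_{k-1})$ holds, then $\mathrm{QP}(y_{k-1},p_{k-1})$ is strongly convex and has a stationary pair. Every such pair $(w_k,p_k)$ satisfies $(\mathrm I_k)$ and*

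$$\eta_k/M_k\le\|w_k\|_X\le M_k\eta_k .$$

The proof is given in the Appendix.

*Proof of Theorem 4.1.* Choose $\eta_0$ small and below the first threshold. For $N=3$, make each stage so long that the next begins below its threshold.

The first Dirichlet eigenvalue of $\Omega$ exceeds $5$. Hence $\bar A=-\Delta-\chi$ is coercive, and $Q_0(z,v)=\|v\|^2-\int\chi z^2\ge\frac12\|v\|^2$ if $\bar Az=v$. At $\bar w=0$ the active sets are $F\setminus E^-$ and $E^-$. Equations (2.2) and (2.3) hold with $p=0$, $\mu_1=\chi_{F\setminus E^-}$ and $\mu_2=\chi$. Conversely, (2.2) forces $\mu_2=\chi(1-p)$, and (2.3) then reads $-\Delta p=0$. This proves (i) and (ii).

Take $p_0=0$ and $y_0=\eta_0\varphi$, where $\varphi\in C_c^\infty(\Omega)$ equals $x_2-x_2^1$ near $x^1$. Then $(\mathrm I_0)$ holds for small $\eta_0$, so Proposition 4.3 applies to every step. It gives $p_k\to0$ and $\log\|w_k\|_X/\log\eta_k\to1$. Since $\alpha_k\to\alpha$, assertion (iii) follows. ☐

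**Remark 4.4.** The lack of monotonicity of $d$ is inessential. The same equation results from the coercive operator $-\Delta-2$ and the nonlinearity $(2-\chi)y-\kappa y^2$, which is increasing for $|y|\le\frac12$. The data are only bounded and measurable in $x$, as the bounds in [1] are. We make no claim for smooth data, and order one is asserted only for $N=3$.

## Appendix A. Proof of Proposition 4.3

By lowering the thresholds, we may assume the following. The sets $E_j,G_j$ are pairwise disjoint, (4.10) holds, and $|E_{j+1}|\le\frac12|E_j|$. Each $E_j\cup G_j$ lies in the ball about $x^j$ whose radius is a quarter of the distance to the other sites. The numbers $t_1$ and $|E|$ are below any required absolute constant.

Write $\hat y=y_{k-1}$, $\hat p=p_{k-1}$, $\eta=\eta_k$, $\Gamma=\Gamma_k$ and $W=W_k$, and let $(y,u,p)$ be the new iterate. We use repeatedly that $S$ maps $L^1$ to $L^2$ and $L^2$ to $L^\infty$.

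**Step 1: the optimality system.** Put $s=\chi_F(u+\chi y)$, which is nonnegative at feasible points. The linearized equation is

$$-\Delta y=\chi_Iu+s+f,\qquad f=\kappa\hat y(2y-\hat y). \tag{A.1}$$

Up to a constant, the objective is

$$\tfrac12\|u\|^2+\int s-\tfrac12\int\chi y^2-\int\kappa\hat p\,(y-\hat y)^2 .$$

The inverse of $-\Delta-\chi-2\kappa\hat y$ has $L^2$ norm at most $\frac14$, so the objective is strongly convex in $u$. Comparison with the feasible point $(0,\kappa\hat y^2)$ gives

$$\|u\|+\|y\|_\infty\lesssim\eta_{k-1},\qquad \|f\|_\infty\lesssim\eta_{k-1}^2 .$$

For the constraints (1.2), the arguments giving multipliers in Lemmas 2.1(i) and 2.2 need only coercivity of the linearized operator. So $p$ exists, and each such $p$ has complementary multipliers $\mu_1,\mu_2\ge0$ in $L^2$ with

$$u+\chi_F-p=\mu_1+\mu_2,\qquad -\Delta p=\nu+g,$$

where

$$\nu=\mu_2-\chi(1-y-p),\qquad g=2\kappa\big(\hat yp+\hat p(y-\hat y)\big).$$

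The mixed constraint is inactive outside $E$. Where it is active, $|u|\le|y|+t_1$. Therefore $|\nu|\le C(1+\|p\|_\infty)\chi_E$ with an absolute constant, and the adjoint equation gives $\|p\|_\infty\le\frac18$.

Consequently $u=p$ on $I$, and $\mu_1+\mu_2>0$ on $F$. Thus $s=0$ outside $E$, and $s=(-\sigma y-t_j)^+$ on $E_j$. We have $\nu=\mu_2$ on $E^+$ and $\nu=s-\mu_1$ on $E^-$. Complementarity now gives

$$0\le\sigma\nu\le2,\qquad \nu y=-|\nu|(t_j+s)\ \text{ on }E_j,\qquad |\nu|\ge\tfrac12\ \text{ where }s>0 . \tag{A.2}$$

Put $\nu_j=\int_{E_j}|\nu|$. From $\|p\|\le C(\|\nu\|_1+\|g\|_1)$ and $(\mathrm I_{k-1})$ we get

$$\|g\|_1\lesssim\eta_{k-1}\Big(\sum_{j<k}\nu_j+\hat V_{k-1}\Big). \tag{A.3}$$

**Step 2: decomposition of the state.** Write $f=\sum_jf_j+2\kappa\hat yy$ with $f_j=-\kappa_j\chi_{G_j}\hat y^2$. By (4.2) and (4.9), the terms with $j>k$ and $x^j=x^k$ contribute $\prec t_k$ to $Sf$.

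Let $Z$ be the sum of the $Sf_j$ with $j<k$ or $x^j\ne x^k$. It is harmonic in a ball about $x^k$. The radius can be taken as $\rho_{k-1}/2$ if this site has been used before, in which case $n_{k-1}=n_k$, and as $c$ otherwise. On the concentric ball of half the radius, which contains $E_k$, the derivatives of $Z$ up to order $n_k$ are accordingly $\lesssim\eta_{k-1}V_{k-1}$ or $\lesssim\eta_{k-1}^2$. Both bounds are $\prec\eta r_k$ by (4.5).

By Lemma 4.2(i), there is $u^\sharp\in L^2(I)$ with $\|u^\sharp\|\prec\eta r_k$ such that all derivatives of $Su^\sharp-Z$ of order less than $n_k$ vanish at $x^k$, and all derivatives of $Su^\sharp$ of order less than $n_j$ vanish at $x^j$ for $j\in W\setminus\{k\}$. Put

$$\tilde u=\chi_Iu+u^\sharp,\qquad H=S\tilde u,\qquad R=Sf-Su^\sharp .$$

Then $y=H+Ss+R$. Taylor's formula, (4.3) and (4.4) give

$$\sup_{E_j}|R|\prec t_j\quad(j<k),\qquad \sum_{j>k}|E_j|\sup_{E_j}|R|\prec\eta^2 . \tag{A.4}$$

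On $E_k$, using also $(\mathrm I_{k-1})$ and the definition of $\kappa_k$,

$$R-Sf_k-S(2\kappa\hat yy)\prec t_k,\qquad Sf_k\lesssim\Gamma t_k . \tag{A.5}$$

**Step 3: an energy estimate.** Let $a=\|u\|_{L^2(I)}$. Since $0\le s\le\chi_E|y|$, equation (A.1) gives $\|y\|_Y+\|H\|_\infty\le C(a+\eta)$. Since $u=p$ on $I$,

$$(u,\tilde u)_I=(\nu+g,H)=(\nu,y)-(S\nu,s)-(\nu,R)+(g,H).$$

By (A.2), $(\nu,y)\le-\sum t_j\nu_j-\frac12\|s\|_1$. Also $\|S\nu\|_\infty\le\frac14$, because $|E|$ is small.

Estimate the last two terms by (A.3)–(A.5). As $\|H\|_\infty\lesssim\eta_{k-1}$, the contributions of the indices $j<k$ total at most $\frac12\sum t_j\nu_j$, by (4.3). The remaining contributions are $\lesssim\Gamma\eta^2+\eta(a+\eta)$, by (4.5) and $t_kV_k=\eta^2$. Young's inequality yields

$$a^2+\|s\|_1+\sum_jt_j\nu_j\lesssim\Gamma\eta^2 . \tag{A.6}$$

In particular $\|y\|_\infty\lesssim\Gamma^{1/2}\eta$. By (4.3) and (A.2), $s$ and $\nu$ vanish on $E_j$ for $j<\min W$. Hence

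$$\|g\|_1\prec\eta,\qquad \|p\|\le C\hat V_k,\qquad \sup_{E_k}|R-Sf_k|\prec t_k . \tag{A.7}$$

Combining (A.6) with $\nu_j\le CV_j$ gives

$$\nu_j\lesssim\Gamma\eta\rho_j^{-n_{jk}}\qquad(j\in W). \tag{A.8}$$

**Step 4: derivatives of small weight are negligible.** Let $j\in W$ and $\tau_j=\max\{t_j,\eta^2/V_j\}$. For $x$ in piece $0$ of $E_j$, define the finite difference

$$D_j\varphi(x)=\sum_{l=0}^{n_j}\binom{n_j}{l}(\sigma\varphi)(x+l\rho_j\mathbf e_1).$$

For smooth $\varphi$ it equals $(-\rho_j)^{n_j}\partial_1^{n_j}\varphi$ at an intermediate point. A polynomial $T$ of degree less than $n_j$ has $D_jT=0$, so $\sigma T\ge0$ on $E_j$ implies $T=0$. Rescaling the tube and using compactness, we obtain

$$\sup_{E_j}|T|\le\frac C{V_j}\int_{E_j}(-\sigma T)^+ . \tag{A.9}$$

Take for $T$ the Taylor polynomial of $H$ at $x^j$ of degree $n_j-1$. On $E_j$ we have $|H-T|+|R|\lesssim\Gamma\tau_j$. Next split $Ss$ on $E_j$ according to the tubes carrying $s$.

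* The other tubes of the window are at distance at least $c$, and contribute at most $C\|s\|_1\lesssim\Gamma\eta^2$.
* The tubes beyond the window contribute at most $C\eta^2$, by (4.4).
* The tube $E_j$ contributes at most $CV_j^{1/2}\sup_{E_j}|y|\le C\rho_j\sup_{E_j}|y|$.

The first two contributions are $\prec\tau_j$ by (4.8), and the third can be absorbed. Since $(-\sigma y)^+\le s+t_j$, estimates (A.6) and (A.9) give $\sup_{E_j}(|T|+|y|)\lesssim\Gamma\tau_j$. Therefore

$$\partial^\lambda H(x^j)\lesssim\Gamma\eta\rho_j^{\,n_{jk}-[\lambda]_j}\quad(|\lambda|<n_j),\qquad \sup_{E_k}|Ss|\prec t_k . \tag{A.10}$$

By (4.8), the scalar product of $\tilde u$ with each generator of $\mathcal M_k$ is $\prec\eta$. It follows that

$$\|u-\Pi_ku\|_{L^2(I)}\prec\eta . \tag{A.11}$$

**Step 5: the leading term of the control.** On $I$ we have $u=S\nu+Sg$. The term $Sg$ and the tubes beyond the window contribute $\prec\eta$ in $L^2(I)$. For $j\in W$, expand $\mathcal G$ about $x^j$ to degree $n_j$ in $\int_{E_j}\nu(x)\mathcal G(x,\cdot)\,dx$.

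Terms of weight less than $n_{jk}$ lie in $\mathcal M_k$. Terms of larger weight, and the remainder, are $\prec\eta$ by (A.8) and (4.8). By (4.6) only one term is left. Its coefficient $c_*$ satisfies $|c_*|\le CV_k\rho_k^{n_k}=C\eta$. Together with (A.11), this gives

$$\|u-c_*\Pi_k\psi_{k,n_k\mathbf e_1}\|_{L^2(I)}\prec\eta . \tag{A.12}$$

Thus $a\le C\eta$. Since $|u|\le2|y|$ on $F$, we conclude that $\|w_k\|_X\le C\eta$.

**Step 6: the leading term does not vanish.** Write $n=n_k$ and $\rho=\rho_k$. By (4.10) and the lower bound in $(\mathrm I_{k-1})$,

$$D_kSf_k\le-c\rho^{2-N}\kappa_k\int_{G_k}\hat y^2\le-c\,\Gamma t_k/M_k^2 .$$

On the other hand, $D_kH\lesssim\Gamma^{1/2}t_k$ by (A.6), and $D_k(Ss+R-Sf_k)\prec t_k$ by (A.7) and (A.10). Hence $D_ky<-2^nt_k$ throughout piece $0$.

So $\sigma y<-t_k$ at one or more of the $n+1$ points in each difference. By (A.2), $\sigma\nu\ge\frac12$ on a subset of $E_k$ of relative measure at least $1/(n+1)$.

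With $\xi=x-x^k$, consider the harmonic polynomial

$$h=\operatorname{Re}\prod_{l=2}^{n+1}(l\rho-\xi_1-\mathrm i\xi_2).$$

On $E_k$ it equals $\rho^n\big(\prod_l(l-\xi_1/\rho)+O(\rho^{\omega_k-1})\big)$, and the last product has the sign $\sigma$. Since $\sigma\nu\ge0$ everywhere, it follows that

$$\int_{E_k}\nu h\ge cV_k\rho^n=c\eta .$$

By Lemma 4.2(i), choose $\phi\in L^2(I)$ with $\|\phi\|\le C$ such that the Taylor polynomial of $S\phi$ of degree $n_j$ at $x^j$ is $h$ for $j=k$ and zero for the other $j\in W$. By (A.7), (A.8), (4.4) and (4.8), the number $(u,\phi)_I=(\nu+g,S\phi)$ differs from $\int_{E_k}\nu h$ by $\prec\eta$. Thus $a\ge c\eta$, and (A.12) gives $|c_*|\ge c\eta$.

**Step 7: transfer to the next tube.** Let $m=m_{k+1}$. By (A.12) and (4.11),

$$|\partial_2^mH(x^{k+1})|=|(\psi_{k+1,m\mathbf e_2},\tilde u)_I|\ge c\eta .$$

The derivatives of $H$ of orders $m$ and $m+1$ near $x^{k+1}$ are at most $C\eta$. At $x^{k+1}$, those of order less than $m$ are $\prec\eta r_k$, by (A.10), (4.7) and (4.8).

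Rescale $G_{k+1}$ to a fixed ball and use the equivalence of norms on polynomials of degree at most $m$. This shows that both the supremum of $|H|$ and the quadratic mean of $H$ on $G_{k+1}$ lie between $c\eta r_k$ and $C\eta r_k$. The same holds for $y$, because (A.6) and (4.5) give

$$\|y-H\|_\infty\le C\big(\|s\|_1\|y\|_\infty\big)^{1/2}+\|R\|_\infty\prec\eta r_k .$$

Finally, lower the threshold so that $M_k$ exceeds the constants $C$ and $1/c$ in these last bounds, in (A.7), and in $c\eta\le\|w_k\|_X\le C\eta$ and $\|y\|_\infty\le C\eta$. This proves $(\mathrm I_k)$ and the proposition. ☐
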